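# Tower-Type Bounds on Simulation Counterexamples for Probabilistic Reachability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abstraction-refinement is useful when it reaches a verdict on a model much smaller than the system. In the framework of Chadha and Viswanathan, a negative verdict requires a counterexample: a Markov decision process that is simulated by the system and violates the property. We determine how many states such a counterexample needs when the property is an upper bound on the probability of reaching a goal and the goal is the only atomic proposition. The worst case is taken over systems of all sizes and out-degrees. If the bound is exceeded by a small margin $\epsilon$ within $T\ge3$ steps, the answer is a tower of $T-2$ exponentials topped by $1/\epsilon\pm O(\log(1/\epsilon))$, uniformly in $T$. For Markov chains with expected running time at most two, it is a tower of height $(1+o(1))/\epsilon$. The lower bounds are unconditional and hold for acyclic Markov chains with the fixed threshold $1/2$. They also bound the size of any abstraction at which the refinement loop can stop. Yet for the same chains, a quotient with $O(T/\epsilon)$, respectively $O(1/\epsilon)$, classes reveals the violation through its minimum reachability probability.

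## 1. Introduction

Model checkers cope with large state spaces by working with abstractions. Counterexample guided abstraction-refinement (CEGAR) [Clarke et al. 2000] searches for a suitable abstraction automatically, in the hope that the search will end while the abstraction is still small.

Chadha and Viswanathan [2008] developed CEGAR for Markov decision processes (MDPs). They showed that sets of executions, tree-like models and Markov chains are each too weak to explain all violations of safety formulas of PCTL. They therefore admitted as a counterexample any MDP that violates the property and is simulated by the system. They proved that a smallest counterexample is hard to find or approximate, gave an algorithm that finds a minimal one, and asked for heuristics that make its output small. No heuristic can succeed unless small counterexamples exist, and their existence is the question we study.

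If a Kripke structure reaches a bad state in $T$ steps, then it has a counterexample with $T+1$ states, however large it is. The probabilistic counterpart is a system that violates $\mathcal P_{\le p}(\Diamond P)$ early and clearly: it reaches $P$ within $T$ steps with probability at least $p+\epsilon$. Simulation lets a counterexample merge similar states and round probabilities down, and the margin $\epsilon$ can pay for the rounding. One may thus hope for a counterexample whose size is a modest function of $T$ and $\epsilon$.

A bound in terms of $T$ and $\epsilon$ alone does follow from the approximation method of Desharnais et al. [2000], but that method spends one exponential on each step. We show that this cost is unavoidable, and we determine both the height of the resulting tower and the leading term at its top.

### 1.1 Our Contributions

Throughout, $P$ is the only proposition and size means number of states. We write $\exp_h$ for the $h$-fold iterate of $x\mapsto e^x$, and $\ln^*s$ for the least $h$ with $\exp_h(1)\ge s$.

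1. For each $\eta>0$ we construct arbitrarily large $n$-state Markov chains of depth at most $\ln^*n+O_\eta(1)$ that reach $P$ with probability one. Every counterexample to $\mathcal P_{\le p}(\Diamond P)$ for these chains has more than $(p-\eta)n$ states (Theorem 3.3).

2. For all $T\ge3$ and all $\epsilon$ below an absolute constant, the worst-case size of a smallest counterexample, for horizon $T$ and margin $\epsilon$, lies between
$$\exp_{T-2}\big(\tfrac1\epsilon-12\ln\tfrac1\epsilon\big)\quad\text{and}\quad\exp_{T-2}\big(\tfrac1\epsilon+12\ln\tfrac1\epsilon\big)$$
(Theorem 4.5). The main tool is a lemma that gains an exponential with each additional step and loses almost none of the margin.

3. For Markov chains with expected running time at most two and margin $\epsilon$, the worst-case size is a tower of height $(1+o(1))/\epsilon$ (Theorem 4.6).

4. The lower bounds apply to the number of classes in the final abstraction of the Chadha–Viswanathan loop, whatever heuristics it uses. In contrast, for a Markov chain with expected running time at most $\tau$, where $\tau\ge1$, quotients with $O(\tau/\epsilon)$ classes bound the reachability probability from either side to within $\epsilon$ (Section 5).

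The lower bounds hold against all MDP counterexamples, with any graph structure and any probabilities. The systems that witness them are themselves large and have large out-degree. This is necessary, since a system whose transitions have at most $b\ge2$ successors has a counterexample with at most $b^{T+1}$ states.

### 1.2 Outline of the Paper

Section 2 fixes notation. Section 3 gives the explicit construction, and Section 4 proves the matching bounds. Section 5 draws the consequences for abstraction-refinement. Earlier work is discussed in Section 6.

## 2. Preliminaries

### 2.1 MDPs and Simulation

**Markov decision processes.** An MDP $\mathcal M$ has a finite set of states, an initial state, and a set of *goal* states, in which $P$ holds. Each state has a finite non-empty set of *transitions*, which are rational sub-probability measures on the states. The missing mass of a transition is the probability that the run stops. A discrete time Markov chain (DTMC) has one transition per state.

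The *depth* of $\mathcal M$ is the length of a longest path from the initial state. Its *width* is the number of distinct successors of the initial state, which is at most the number of states.

**Values.** We write $v(q)$ for the maximum probability of reaching a goal state from $q$, and $v_T(q)$ for the maximum probability of doing so within $T$ steps. The values of an MDP are those of its initial state. Every non-goal state $q$ has an *optimal* transition $\mu$, one with $v(q)=\sum_z\mu(z)v(z)$.

**Simulation.** The simulation preorder $\preceq$ is the largest relation with the following property. If $q\preceq q'$, then both or neither are goal states, and for every transition $\mu$ of $q$ there are a transition $\mu'$ of $q'$ and a *weight function* $w\ge0$, supported on $\preceq$, such that
$$\sum_{z'}w(z,z')=\mu(z),\qquad \sum_z w(z,z')\le\mu'(z').$$
States of different MDPs are compared in the disjoint union, and MDPs are compared through their initial states. This formulation [Jonsson and Larsen 1991] is equivalent to the one by closed sets in [Chadha and Viswanathan 2008]. We use the standard fact that $q\preceq q'$ implies $v(q)\le v(q')$; see Section 2 of the latter paper.

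**Definition.** A *counterexample* for $\mathcal M$ and $\mathcal P_{\le p}(\Diamond P)$ is an MDP $\mathcal E\preceq\mathcal M$ with $v(\mathcal E)>p$.

Chadha and Viswanathan also record the simulation relation, which does not affect the number of states. Thresholds $p\ge0$ and margins $\epsilon>0$ are always rational.

### 2.2 Terms and Codebooks

It is convenient to identify a state of an acyclic DTMC with its transition. Let $X_0=\{\mathsf g\}$. Let $X_{j+1}$ consist of $\mathsf g$ and all finitely supported rational sub-probability measures on $X_j$. Elements of these sets are *terms*.

We regard $\mathsf g$ as a goal state without successors, and a measure $x$ as a non-goal state whose only transition is $x$. A term in $X_j$ is then the initial state of a finite DTMC of depth at most $j$. We write $\langle x\rangle$ for the point mass at $x$.

**Proposition 2.1.** *For every state $q$ of an MDP and every $j\ge1$, there is $x\in X_j$ with $x\preceq q$ and $v(x)=v_j(q)$.*

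*Proof.* For a goal state take $\mathsf g$. Otherwise choose a transition attaining $v_j(q)$. If $j=1$, discard its non-goal successors and replace the others by $\mathsf g$. If $j>1$, replace each successor by its term for $j-1$. ∎

**Definition.** A *codebook* is a finite set $C$ of states of arbitrary MDPs. For a non-goal term $\nu$ and a real $k\ge1$, let
$$G(\nu,C)=\sum_x\nu(x)\max\{v(y):y\in C,\ y\preceq x\},\qquad G_k(\nu)=\sup_{|C|\le k}G(\nu,C),$$
where $\max\emptyset=0$.

The function $G(\nu,C)$ is linear in $\nu$. In particular,
$$G_k(a\langle\mathsf g\rangle+b\nu)\le a+b\,G_k(\nu).\tag{1}$$
All our lower bounds rest on the next observation.

**Proposition 2.2.** *If $\nu$ is a non-goal term and $\mathcal E\preceq\nu$ has width at most $k$, then $v(\mathcal E)\le G_k(\nu)$.*

*Proof.* Let $\mu$ be an optimal transition of the initial state of $\mathcal E$, let $C$ be its support, and let $w$ be a weight function from $\mu$ to $\nu$. Then $v(\mathcal E)=\sum_{z,x}w(z,x)v(z)\le G(\nu,C)$. ∎

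## 3. Counterexamples for Shallow Markov Chains

A counterexample saves states by letting one of its states stand for several states of the system. We build a system in which any such state has small value. The construction iterates the polynomial designs of Nisan and Wigderson [1994].

**Example 3.1.** Let $r\ge16$ be a power of two. Put $r_0=r$ and $r_{j+1}=r_j^{\,r_j/2}$. Each $r_j$ is a power of two, and $r_{j+1}\ge e^{r_j}$. Let $\mathbb F_j$ be the field with $r_j^2$ elements. We define sets $Y_j$ of $r_j^4$ terms.

- Let $\pi_0=\mathsf g$ and $\pi_{i+1}=\langle\pi_i\rangle$. Put $Y_0=\{\pi_1,\dots,\pi_{r^4}\}$.
- Identify $Y_j$ with the plane $\mathbb F_j^2$. For each polynomial over $\mathbb F_j$ of degree less than $r_j$, put into $Y_{j+1}$ the uniform distribution on its graph. This gives $r_j^{2r_j}=r_{j+1}^4$ terms.

Let $\nu_h$ be the uniform distribution on $Y_h$. A run from $\nu_h$ picks a polynomial, picks a point on its graph, reads that point as a polynomial over a much smaller field, and continues in this way until it enters the final path. The value of $\nu_h$ is $1$ and its depth is $r^4+h+1$.

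**Lemma 3.2.** *For all $h$ and $k$, we have $G_k(\nu_h)\le 2/r+k/r_h^4$.*

*Proof.* Let $\omega_j=\sum_{i<j}1/r_i$, so that $\omega_j\le2/r$.

**Claim.** A state $y$ simulated by two distinct members of $Y_j$ has $v(y)\le\omega_j$.

*Proof of the claim.* Suppose first that $y\preceq\pi_a$ and $y\preceq\pi_b$ with $a<b$. This is impossible if $a=0$. If $a>0$, then $y$ is not a goal state, and each of its successors is simulated by both $\pi_{a-1}$ and $\pi_{b-1}$. Induction on $a$ gives $v(y)=0$, which settles $j=0$.

Now let $y\preceq x$ and $y\preceq x'$ for distinct $x,x'\in Y_{j+1}$, and let $\mu$ be an optimal transition of $y$. Call a state $z$ in the support of $\mu$ *heavy* if $v(z)>\omega_j$. A heavy state is simulated by a point in the support of $x$ and by a point in the support of $x'$. By induction it is simulated by only one member of $Y_j$, which therefore lies on both graphs.

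The weight function from $\mu$ to $x$ thus sends all heavy mass to the intersection of the two graphs. The intersection has fewer than $r_j$ points, each of mass $1/r_j^2$. Hence the heavy mass is at most $1/r_j$, and $v(y)\le\omega_j+1/r_j$. *(End of proof of the claim.)*

So each state of value greater than $2/r$ is simulated by at most one member of $Y_h$. With a codebook of size $k$, all but at most $k$ members of $Y_h$ receive value at most $2/r$. ∎

**Theorem 3.3.** *For every $0<\eta<1$ there are DTMCs of value $1$, with arbitrarily large numbers $n$ of states and depth at most $\ln^*n+O(\eta^{-4})$, such that for every $p<1$, every counterexample to $\mathcal P_{\le p}(\Diamond P)$ has width greater than $(p-\eta)n$.*

*Proof.* Let $r$ be the least power of two that is at least $\max(16,3/\eta)$, and take $\nu_h$ with $h\ge1$. It has
$$n=2+\sum_{j\le h}r_j^4\le(1+1/r)\,r_h^4$$
states. Since $n\ge r_h\ge\exp_h(1)$, we have $h\le\ln^*n$, which gives the bound on the depth.

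We may assume $p\ge\eta$. By Proposition 2.2 and Lemma 3.2, the width $k$ of a counterexample satisfies $k>(p-2/r)r_h^4\ge(p-3/r)n$. ∎

## 4. Counterexamples with a Margin

**Definition.** Let $S(T,\epsilon)$ be the least $s$ such that, for every MDP $\mathcal M$ and threshold $p$ with $v_T(\mathcal M)\ge p+\epsilon$, some counterexample for $\mathcal M$ and $\mathcal P_{\le p}(\Diamond P)$ has at most $s$ states.

Example 3.1 already shows that $S(T,\epsilon)$ is non-elementary in $T$. To determine it more precisely, we first show that an additional step costs one exponential at almost the same margin. We then analyze horizon three.

### 4.1 Adding One Step

We use the bounded differences inequality [McDiarmid 1989]. It states that if $F$ is a function of $m$ independent random variables, and changing one variable changes $F$ by at most $1/m$, then $\Pr[F\ge\mathbb EF+\beta]\le e^{-2\beta^2m}$.

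**Notation.** Let $\nu\in X_j$ be a probability measure, and let $x_1,\dots,x_m$ be independent samples from it. We write $\nu^{[m]}$ for the law of the random term $\hat x=\frac1m\sum_i\langle x_i\rangle$. It is a probability measure in $X_{j+1}$ with the same value as $\nu$.

A state that is simulated by $\hat x$ with noticeable probability yields a small codebook for $\nu$, obtained by sampling its successors. This is the idea of the next lemma.

**Lemma 4.1.** *For all positive integers $m,N$ and all $\beta>0$ and $k\ge1$,*
$$G_k(\nu^{[m]})\le G_N(\nu)+e^{-N/m}+\beta+k\,e^{-2\beta^2m}.$$

*Proof.* Fix a non-goal state $y$ of some MDP, with optimal transition $\mu$. Let $F(x_1,\dots,x_m)$ be the maximum of $\sum_{z,i}w(z,i)v(z)$ over all $w\ge0$ such that
$$\sum_iw(z,i)\le\mu(z),\qquad\sum_zw(z,i)\le\frac1m,\qquad w(z,i)=0\text{ unless }z\preceq x_i.$$
If $y\preceq\hat x$, a weight function gives a feasible $w$ with objective $v(y)$, so $F\ge v(y)$. Changing $x_i$ changes $F$ by at most $1/m$, because we can set $w(\cdot,i)$ to zero.

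**Claim.** $\mathbb EF\le G_N(\nu)+e^{-N/m}$.

*Proof of the claim.* Choose an optimal $w$ for each sample, and put
$$\bar w(z,x)=\mathbb E\sum_{i:\,x_i=x}w(z,i).$$
Then $\bar w(z,x)=0$ unless $z\preceq x$. The two capacity constraints give
$$\sum_z\bar w(z,x)\le\nu(x),\qquad \bar w(z,x)\le\mu(z)\Pr[x\text{ is sampled}]\le m\,\mu(z)\nu(x).$$
Write $a(x,s)=\mu\{z:z\preceq x,\ v(z)>s\}$. It follows that
$$\mathbb EF=\sum_x\int_0^1\sum_{z:\,v(z)>s}\bar w(z,x)\,ds\le\sum_x\nu(x)\int_0^1\min\{1,m\,a(x,s)\}\,ds.$$

Now form a codebook $C$ by $N$ independent draws from $\mu$, where a draw that falls in the missing mass contributes nothing. Then
$$G_N(\nu)\ge\mathbb E\,G(\nu,C)=\sum_x\nu(x)\int_0^1\big(1-(1-a(x,s))^N\big)\,ds.$$
Since $1-e^{-Na}$ is concave and increasing in $a$, for $a\in[0,1]$ we have
$$1-(1-a)^N\ge1-e^{-Na}\ge(1-e^{-N/m})\min\{1,ma\}.$$
Hence $G_N(\nu)\ge(1-e^{-N/m})\mathbb EF$. The claim follows because $F\le1$. *(End of proof of the claim.)*

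Let $b=G_N(\nu)+e^{-N/m}+\beta$. By the claim and the bounded differences inequality, a non-goal state of value greater than $b$ is simulated by $\hat x$ with probability at most $e^{-2\beta^2m}$. A goal state is never simulated by $\hat x$.

Consider a codebook with at most $k$ states. Except with probability $ke^{-2\beta^2m}$, every member simulated by $\hat x$ has value at most $b$. As all values are at most $1$, the lemma follows. ∎

For the upper bound we must count the descendants of a codebook as well. Call a codebook *closed* if it consists of terms and contains the successors of each of its members. Let $N_j(\epsilon)$ be the least positive integer $N$ such that every non-goal $\nu\in X_{j+1}$ has a closed codebook $C$ with $|C|\le N$ and $G(\nu,C)\ge v(\nu)-\epsilon$.

For a closed codebook $C$ and a non-goal term $x$, let $x^C$ be the term obtained by replacing each successor of $x$ by a member of $C$ of greatest value that it simulates. Successors that simulate no member of $C$ are discarded. Then
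$$x^C\preceq x,\qquad v(x^C)=G(x,C).\tag{2}$$
The next lemma is a form of the rounding construction of Desharnais et al. [2000].

**Lemma 4.2.** *If $N=N_j(\epsilon)$ is finite and $D$ is a positive integer, then*
$$N_{j+1}(\epsilon+1/D)\le N+1+(e(D+1))^N.$$

*Proof.* Let $\nu\in X_{j+2}$ be a non-goal term. The mixture $\bar\nu=\sum_{x\ne\mathsf g}\nu(x)\,x$ is a measure on $X_j$, and $v(\nu)=\nu(\mathsf g)+v(\bar\nu)$. Choose a closed codebook $C$ for $\bar\nu$ as in the definition of $N_j(\epsilon)$.

For each non-goal $x$ in the support of $\nu$, round the probabilities of $x^C$ down to multiples of $1/(DN)$. The result is simulated by $x$ and has value at least $G(x,C)-1/D$. There are at most $\binom{DN+N}{N}\le(e(D+1))^N$ possible results. Together with $C$ and $\mathsf g$, they form a closed codebook $C'$. By linearity,
$$G(\nu,C')\ge\nu(\mathsf g)+G(\bar\nu,C)-1/D\ge v(\nu)-\epsilon-1/D.\qquad∎$$

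### 4.2 Horizon Three

The non-goal terms in $X_1$ are $[a]=a\langle\mathsf g\rangle$, and $[a]\preceq[b]$ exactly when $a\le b$. A measure on these terms is described by a monotone function. Horizon three is therefore a problem of approximating monotone functions from below. The order $e^{\Theta(1/\epsilon)}$ is classical for such problems [Birman and Solomjak 1967]. Since we need the constant in the exponent, we give complete proofs.

**Notation.** Let $t$ be a large integer and $n=t^2$. A *diagram* is a downward closed subset $A$ of $\{1,\dots,n\}^2$ in the product order. Let $A_i$ be the number of its cells with first coordinate $i$, and put
$$x_A=\frac1n\sum_{i:\,A_i>0}\big\langle[A_i/n]\big\rangle\in X_2 .$$
Then $v(x_A)=|A|/n^2$.

Let $c(A)$ be the number of maximal cells of $A$, and $c'(A)$ the number of minimal cells of its complement. These two kinds of corner alternate along the boundary of $A$, so $|c(A)-c'(A)|\le1$. There are $\binom nk^2$ antichains of size $k$, and hence
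$$Z(u):=\sum_Au^{c(A)}=\sum_Au^{c'(A)}=\sum_k\binom nk^2u^k.$$
Comparing with the square of $\sum_k\binom nku^{k/2}$ gives
$$\frac{(1+\sqrt u)^{2n}}{n+1}\le Z(u)\le e^{2n\sqrt u}.\tag{3}$$

**Lemma 4.3.** *For all large $t$ there is a probability measure $\nu\in X_3$ with $v(\nu)=1/2$ and $G_K(\nu)\le1/2-1/t$, where $K=e^t/t^5$.*

*Proof.* Let $u=1/t^2$. Choose a diagram $A$ with probability
$$\rho(A)=\frac{u^{c(A)}+u^{c'(A)}}{2Z(u)}\le\frac{u^{c'(A)}}{uZ(u)},$$
and let $\nu$ be the law of $x_A$. Taking the complement and rotating it by a half turn exchanges $c$ and $c'$. So $\mathbb E|A|=n^2/2$ and $v(\nu)=1/2$.

For every diagram $B$,
$$\sum_{A\supseteq B}u^{c'(A)}(1-u)^{|A\setminus B|}=1.\tag{4}$$
To see this, mark each cell outside $B$ independently with probability $u$, and take the largest diagram with no marked cell. It equals $A$ exactly when the minimal cells of the complement of $A$ are marked and the cells of $A\setminus B$ are not.

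Let $C$ be a codebook with $|C|\le K$. For each $y\in C$ that is simulated by some $x_A$, let $B_y$ be the intersection of all such $A$. We show that $v(y)\le|B_y|/n^2$. Let $\mu$ be an optimal transition of $y$, and let $(j-1)/n\le s<j/n$. If $y\preceq x_A$, then
$$\mu\{z:v(z)>s\}\le x_A\{z:v(z)>s\}=\tfrac1n|\{i:(i,j)\in A\}|.$$
The sets on the right are initial segments, so the bound also holds with $B_y$ in place of $A$. Integrating over $s$ gives $v(y)\le|B_y|/n^2$.

Let $\ell(A)$ be the least value of $|A\setminus B|$, where $B\subseteq A$ ranges over the diagrams $B_y$ and the empty diagram. We have shown that $G(\nu,C)\le1/2-\mathbb E\ell/n^2$. By Jensen's inequality and (4),
$$(1-u)^{\mathbb E\ell}\le\mathbb E\,(1-u)^{\ell(A)}\le\frac{K+1}{uZ(u)}.$$
Suppose $\mathbb E\ell\le t^3$. Then the left side is at least $e^{-t^3/(t^2-1)}\ge e^{-t-1}$, while (3) gives $Z(u)\ge e^{2t-1}/(t^2+1)$. Thus $K+1\ge e^{t-2}/(t^4+t^2)$, which is false for large $t$. Hence $\mathbb E\ell/n^2>1/t$. ∎

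**Lemma 4.4.** *For all large $t$, we have $N_2(1/t+3/t^2)\le t^9e^t-1$.*

*Proof.* Let $d=t^3$.

**Claim.** There is a family $\mathcal H$ of at most $2n^3e^t+2$ diagrams such that every diagram $A$ contains some $B\in\mathcal H$ with $|A\setminus B|\le d$.

*Proof of the claim.* Give each pair $(B,\sigma)$ of a diagram and a cell the weight
$$W(B)=\int_0^1u^{c(B)}(1-u)^d\,du.$$
By (3), the total weight is at most $n^2\max_ue^{2n\sqrt u-du}\le n^2e^{n^2/d}=n^2e^t$. Say that $(B,\sigma)$ *serves* $A$ if the downward closure of $B\cup\{\sigma\}$ is contained in $A$ and omits at most $d$ of its cells.

Fix $A$ with $|A|>d$. Let its cells arrive at independent uniform times in $[0,1]$, and follow the downward closure of the cells that have arrived. Let $\sigma$ be the cell whose arrival first leaves at most $d$ cells of $A$ omitted, and let $B$ be the closure just before that arrival. Then $(B,\sigma)$ serves $A$, with $\sigma\in A\setminus B$ and $|A\setminus B|\ge d+1$.

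For a given pair to occur with $\sigma$ arriving at time $u$, the maximal cells of $B$ must arrive before $u$, and the cells of $A\setminus B$ other than $\sigma$ must arrive after $u$. So the pair has probability at most $W(B)$. The pairs serving $A$ therefore have total weight at least $1$.

Draw $\lceil2n^3e^t\rceil$ pairs independently, in proportion to their weights. The probability that none serves $A$ is at most $e^{-2n}$, and there are fewer than $4^n$ diagrams. So some outcome serves every $A$ with $|A|>d$. Take the corresponding closures, together with the empty diagram. *(End of proof of the claim.)*

Let $C$ consist of $\mathsf g$, the terms $[a/n]$, and those measures $\frac an\langle\mathsf g\rangle+x_B$ that have mass at most one, for integers $0\le a\le n$ and $B\in\mathcal H$. This codebook is closed and has $O(t^8e^t)$ members. It suffices to show that every non-goal $x\in X_2$ simulates a member of value at least $v(x)-1/t-3/t^2$.

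Let $\gamma=x(\mathsf g)$. Lay out the other atoms $[a]$ of $x$ along $(0,1]$ in decreasing order of $a$, each on a left-open interval whose length is its mass. Let $\phi$ equal $a$ on the interval of $[a]$, and $0$ on the unused part. Then $\phi$ is non-increasing and $v(x)=\gamma+\int\phi$. The diagram with $A_i=\lfloor n\phi(i/n)\rfloor$ satisfies $|A|/n^2\ge\int\phi-2/n$.

Choose $B\subseteq A$ by the claim, and put $y=\frac{\lfloor n\gamma\rfloor}{n}\langle\mathsf g\rangle+x_B$. Matching the $i$th summand of $x_B$ with the part of $x$ laid on $((i-1)/n,i/n]$ shows that $y$ has mass at most one and that $y\preceq x$. Finally, $v(x)-v(y)\le3/n+d/n^2=3/t^2+1/t$. ∎

### 4.3 Arbitrary Horizons

**Theorem 4.5.** *There is $\epsilon_0>0$ such that, for all $T\ge3$ and $0<\epsilon\le\epsilon_0$,*
$$\exp_{T-2}\big(\tfrac1\epsilon-12\ln\tfrac1\epsilon\big)\le S(T,\epsilon)\le\exp_{T-2}\big(\tfrac1\epsilon+12\ln\tfrac1\epsilon\big).$$
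*The lower bound holds for the width of every counterexample to $\mathcal P_{\le1/2}(\Diamond P)$ for a DTMC of depth at most $T$ and value $1/2+\epsilon$. The upper bound is achieved by acyclic DTMC counterexamples.*

*Proof.* Every largeness assumption below concerns $1/\epsilon$ only, and not $T$.

*Lower bound.* Let $t=\lfloor1/\epsilon\rfloor-20$, and define
$$K_0=e^t/t^5,\qquad K_{i+1}=\exp(K_i/\ln^6K_i).$$
Start with the measure of Lemma 4.3 and apply Lemma 4.1 for $i=0,\dots,T-4$, with
$$\beta=1/\ln^2K_i,\qquad N=\lfloor K_i\rfloor,\qquad m=\lfloor\beta N\rfloor,\qquad k=K_{i+1}=e^{\beta^3K_i}.$$
We have $e^{-N/m}\le e^{-1/\beta}\le\beta$. Also $m\ge\frac34\beta K_i$, so $ke^{-2\beta^2m}\le e^{-\beta^3K_i/2}\le\beta$. Step $i$ thus adds at most $3/\ln^2K_i$ to the bound on $G$.

Since $\ln K_{i+1}\ge2\ln K_i$ and $\ln K_0\ge t/2$, these errors sum to at most $16/t^2$. We obtain a probability measure $\nu\in X_T$ with
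$$v(\nu)=\tfrac12,\qquad G_{K_{T-3}}(\nu)\le\tfrac12-\tfrac1t+\tfrac{16}{t^2}.$$
The term $x=2\epsilon\langle\mathsf g\rangle+(1-2\epsilon)\nu\in X_T$ has value $1/2+\epsilon$. For large $t$,
$$(1-2\epsilon)\Big(\frac1t-\frac{16}{t^2}\Big)\ge\frac{t-18}{t^2}\ge\frac1{t+20}\ge\epsilon.$$
So (1) gives $G_{K_{T-3}}(x)\le1/2$. By Proposition 2.2, every counterexample for $x$ has width greater than $K_{T-3}$.

To estimate this number, put $L_i=K_i/(2\ln^6K_i)$. Then $L_{i+1}\ge\sqrt{K_{i+1}}=e^{L_i}$ and $L_0\ge e^t/(2t^{11})$. Hence
$$K_{T-3}\ge L_{T-3}\ge\exp_{T-2}(t-11\ln t-\ln2),$$
which implies the stated bound.

*Upper bound.* Now let $t=\lceil1/\epsilon\rceil+5$, and define
$$K_0=t^9e^t,\quad K_{i+1}=K_i^{K_i},\qquad \alpha_0=\frac1t+\frac3{t^2},\quad\alpha_{i+1}=\alpha_i+\frac1{\ln^2K_i}.$$
We claim that $N_{i+2}(\alpha_i)\le K_i-1$. For $i=0$ this is Lemma 4.4. For the inductive step, apply Lemma 4.2 with $D=\lceil\ln^2K_i\rceil$. Since $e(D+1)\le K_i$, its bound is at most $K_i+K_i^{K_i-1}\le K_{i+1}-1$. Moreover, for every $i$,
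$$\alpha_i\le\frac1t+\frac5{t^2}<\frac1{t-5}\le\epsilon.$$

Suppose $v_T(\mathcal M)\ge p+\epsilon$, and let $x\in X_T$ be the term given by Proposition 2.1 for the initial state. If $x=\mathsf g$, one state suffices. Otherwise there is a closed codebook $C$ with $|C|\le K_{T-3}-1$ and $G(x,C)>p$. By (2), $x^C$ is a counterexample, and it has at most $K_{T-3}$ states.

Put $L_i=2K_i\ln K_i$. Then $L_{i+1}\le K_{i+1}^2=e^{L_i}$ and $L_0\le4t^{10}e^t$. Hence
$$K_{T-3}\le L_{T-3}\le\exp_{T-2}(t+10\ln t+\ln4),$$
which implies the stated bound. ∎

**Remark.** For fixed $\eta<p<1$, the upper bound shows that any family with the property in Theorem 3.3 has depth at least $\ln^*n-O(1)$. The depth in that theorem is thus optimal up to an additive constant.

### 4.4 Bounded Expected Running Time

The *running time* of a run is the number of its visits to non-goal states before it reaches a goal state or stops. If only the expected running time is bounded, the margin determines the height of the tower.

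**Theorem 4.6.** *The following hold for all sufficiently small $\epsilon$.*

1. *Every DTMC with expected running time at most $2$ and value at least $p+\epsilon$ has a counterexample to $\mathcal P_{\le p}(\Diamond P)$ whose number $s$ of states satisfies $\ln^*s\le1/\epsilon+\ln^*(4/\epsilon^2)$.*
2. *There is an acyclic DTMC with expected running time at most $2$ and value $1/2+\epsilon$ for which the width $k$ of every counterexample to $\mathcal P_{\le1/2}(\Diamond P)$ satisfies $\ln^*k\ge1/\epsilon-O(\epsilon^{-4/5})$.*

*Proof.* (1) We may assume that the initial state is not a goal state, so the running time $\Theta$ is at least $1$. Let $T=\lceil1/\epsilon\rceil+1$. Markov's inequality for $\Theta-1$ gives $\Pr[\Theta>T]\le1/T\le\epsilon/(1+\epsilon)$. Hence $v_T\ge p+\epsilon^2/2$. By Theorem 4.5 there is a counterexample with at most $\exp_{T-2}(4/\epsilon^2)$ states, and $T-2\le1/\epsilon$.

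(2) In Example 3.1, let $r$ be the power of two in $[\epsilon^{-1/5},2\epsilon^{-1/5})$. Put
$$\lambda=\frac{\epsilon}{1-3/r},\qquad h=\lfloor1/\lambda\rfloor-r^4=\frac1\epsilon-O(\epsilon^{-4/5}),$$
and let $x=(\frac12+\epsilon-\lambda)\langle\mathsf g\rangle+\lambda\nu_h$. Its value is $1/2+\epsilon$, and its expected running time is at most $1+\lambda(r^4+h)\le2$. For $k\le r_h^4/r$, inequality (1) and Lemma 3.2 give
$$G_k(x)\le\tfrac12+\epsilon-\lambda+3\lambda/r=\tfrac12.$$
By Proposition 2.2, every counterexample has width greater than $r_h^4/r\ge\exp_h(1)$. ∎

## 5. Consequences for Abstraction-Refinement

Let $\equiv$ be an equivalence on the states of $\mathcal M$ that separates goal states from the others. The states of the *quotient* $\mathcal M_\equiv$ are the classes. The transitions of a class are those of all its members, lifted to classes.

The loop of Chadha and Viswanathan [2008] extracts from the current quotient an MDP $\mathcal E$ with at most one state per class. It reports a violation only if $\mathcal E$ is a counterexample for $\mathcal M$ or, in the variant for weak safety, if a finite unrolling of $\mathcal E$ is one. Each refinement splits every class into at most two parts.

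**Proposition 5.1.** *Suppose every counterexample for $\mathcal M$ and $\mathcal P_{\le p}(\Diamond P)$ has width at least $k$. However $\mathcal E$ is chosen, the loop can report a violation only when the quotient has at least $k$ classes. Starting from two classes, this takes at least $\log_2k-1$ refinements.*

*Proof.* The width of $\mathcal E$, and of each of its unrollings, is at most the number of classes. A refinement at most doubles that number. ∎

For the chains of Theorems 3.3, 4.5 and 4.6, both the final abstraction and the number of rounds are therefore of tower size. The bound on the abstraction holds under any other refinement rule as well. The next result shows that it is caused by the demand for a simulated counterexample, since small quotients already determine the value approximately.

**Proposition 5.2.** *Let $\mathcal M$ be a DTMC with expected running time at most $\tau$, where $\tau\ge1$, and let $0<\epsilon\le1$. There are equivalences $\equiv$ and $\simeq$, each with $O(\tau/\epsilon)$ classes, such that*

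1. *$v(\mathcal M_\equiv)\le v(\mathcal M)+\epsilon$, and*
2. *under every scheduler, $\mathcal M_\simeq$ reaches a goal state with probability at least $v(\mathcal M)-\epsilon$.*

*Proof.* Let $\mu_q$ be the transition of $q$, let $\theta(q)\in[0,\infty]$ be the expected running time from $q$, and let $\beta=\epsilon/(2\tau+1)$. Set $U=V=1$ on goal states. On the other states set
$$U(q)=\min\{1,\beta\lceil v(q)/\beta+\theta(q)\rceil\},\qquad V(q)=\max\{0,\beta\lfloor v(q)/\beta-2\theta(q)\rfloor\}.$$
Put the goal states in one class. Group the other states by $U$ to obtain $\equiv$, and by $V$ to obtain $\simeq$. For non-goal $q$ we have $\theta(q)=1+\sum_z\mu_q(z)\theta(z)$.

If $q$ is not a goal state and $U(q)<1$, then
$$\sum_z\mu_q(z)U(z)\le v(q)+\beta(\theta(q)-1)+\beta\le U(q).$$
The left side is also at most $U(q)$ when $U(q)=1$. So no transition from a non-goal class of $\mathcal M_\equiv$ increases $U$ in expectation, and $U$ bounds the values of the quotient from above. At the initial state, $U\le v(\mathcal M)+\beta(\tau+1)$. This proves (1).

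If $q$ is not a goal state and $V(q)>0$, then
$$\sum_z\mu_q(z)V(z)\ge v(q)-2\beta(\theta(q)-1)-\beta\ge V(q)+\beta.$$
Follow a run of $\mathcal M_\simeq$ under any scheduler, taking $V=0$ if it stops. Until the run reaches the goal or $V=0$, the bounded quantity $V$ gains at least $\beta$ per step in expectation. So one of these two events occurs almost surely. By optional stopping, the goal is reached with probability at least the initial value of $V$, which is at least $v(\mathcal M)-\beta(2\tau+1)$. This proves (2). ∎

**Remark.** Apply part (2), with $\epsilon/2$ in place of $\epsilon$, to the chain of Theorem 4.6(2). A quotient with $O(1/\epsilon)$ classes then refutes the property, while every counterexample has size a tower of height about $1/\epsilon$. Proposition 5.2 is only an existence statement about the number of classes. It does not bound the number of abstract transitions, and its partitions are defined from the concrete values.

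## 6. Related Work

**Counterexamples:** Han and Katoen [2007] use sets of paths as counterexamples, and Hermanns et al. [2008] build a CEGAR procedure around scheduler-induced Markov chains. Chadha and Viswanathan [2008] introduced the notion studied here. Their lower bounds concern sets of paths, restricted shapes of counterexample, and the cost of finding a smallest one. Funke et al. [2020] and Jantsch et al. [2021] study the complexity of finding smallest witnessing subsystems. Subsystems cannot merge states, so many parallel paths of length two already force them to be large. That argument says nothing about simulation, under which those paths collapse to one. Conversely, subsystems and prefix trees of paths of a DTMC are simulated by it, so our lower bounds apply to them.

**Finite Approximants:** Desharnais et al. [2000] approximate a labelled Markov process from below by unrolling it, grouping states level by level and lowering probabilities. The idea behind our upper bound is theirs. Our results show that no other choice of simulated approximants avoids the tower, even if only one reachability probability must be preserved. We know of no earlier non-elementary lower bound for such approximants or for counterexamples. Bacci et al. [2018] study the computation of a closest $k$-state chain in the bisimilarity distance.

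**Spaces of Measures:** Passing from a metric space to its space of measures raises covering numbers by roughly one exponential; see Bolley et al. [2007] and Section 1.3 of Berger and Bochi [2019]. The estimates there change the radius by a constant factor, so iterating them loses a factor exponential in $T$ in the margin. Lemma 4.1 avoids this loss. Iterated transport metrics also occur in the theory of filtrations [Vershik 2017]. The random codebooks and exponential weights of Section 4 follow the methods of rate-distortion theory [Shannon 1959], in which one-sided distortion was considered by Verdú [1996].

**Two-Sided Abstractions:** D'Argenio et al. [2001] read both minimum and maximum probabilities from a quotient. Game abstractions [Kwiatkowska et al. 2006; Kattenbelt and Huth 2009] also refute properties without producing a simulated model. Section 5 shows that refutation by minimum probabilities can need non-elementarily fewer classes than refutation by counterexample.

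## 7. Conclusions and Future Work

For reachability bounds over one proposition, a violation with a margin and a bounded horizon always has a counterexample whose size is independent of the system. We determined that size up to a lower-order term at the top of a tower. No improvement in counterexample generation or refinement can beat this bound while counterexamples must be simulated by the system.

Two questions remain. The lower bounds apply to the full safety fragment of PCTL, but we have not determined the exact bounds for nested formulas or several propositions. It would also be useful to find conditions on systems of large out-degree, such as smoothness of their transitions, under which counterexamples of polynomial size exist and the refinement loop finds them.
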